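\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{WalkSweep: Stationary Points for All Weightings of Three Smooth Nonconvex Losses at Nearly the Worst-Case Cost of One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A physics-informed neural network (PINN) is usually trained on a weighted sum of a few nonconvex losses, and constrained optimizers such as AdamFLIP are motivated by the cost of searching for the weights. We determine the cost of an exhaustive search in the first-order oracle model. Consider a fixed number $m\ge3$ of nonnegative losses with $L$-Lipschitz gradients and initial values at most $\Delta$. We show that an $\eps$-stationary point for \emph{every} weighting can be computed with $\widetilde{\mathcal O}\big((L\Delta/\eps^2)^{(m-1)/2}\big)$ evaluations in total, and that this is optimal up to logarithmic factors. Gradient noise of variance $\sigma^2$ multiplies both bounds by $1+\sigma^2/\eps^2$. For three losses, as in a forward PINN, all weightings together therefore have the worst-case cost of a single one, up to logarithms. For four losses they do not. The method moves the weights along a random walk, which leaves the weighted loss unchanged in expectation, and the threshold at three losses reflects the recurrence of planar walks. Under a uniform rank condition, the same idea lets feedback linearization find $\eps$-KKT points for a whole box of levels of two equality constraints in $\mathcal O(\eps^{-2}\log^2(1/\eps))$ steps.
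\end{abstract}

\section{Introduction}

A PINN \cite{raissi} represents the solution of a partial differential equation (PDE) by a neural network. In a forward problem, training balances three losses, which measure the PDE residual, the initial condition and the boundary condition. An inverse problem adds a fourth loss for the data. The trained network depends strongly on the weights given to these losses \cite{wang,rohrhofer}, and good weights are rarely known in advance.

One response is to try many weightings and validate the results. This is widely regarded as too expensive, and much work aims to avoid it. Balancing rules adjust the weights during training \cite{wang}. Constrained formulations replace them by multipliers. In particular, Lu, Zhang, Mou, Li and Lin \cite{adamflip} propose AdamFLIP, in which the multipliers are feedback inputs computed by feedback linearization (FL) \cite{zhang}. For a variant of their method, they prove that the best iterate approaches first-order stationarity at a quantified rate.

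A guarantee of this kind concerns the weights that the method happens to select. It says nothing about the weights that a search would have preferred. It also leaves open the question that motivates these methods: \emph{how expensive is it to train for all weightings?} For nonconvex losses, classical continuation does not answer this question. A local minimizer can disappear when the weights change slightly, and a long descent may follow each such event.

\paragraph{Our Contributions.}
We answer the question, up to logarithmic factors, for a fixed number of nonnegative losses with Lipschitz gradients, with first-order stationarity as the goal.

First, we show that a fine grid search is much cheaper than the size of the grid suggests. For three losses, a uniform $N\times N$ grid over a fixed range of weights costs $\mathcal O(\log^2N)$ worst-case training runs, plus a constant number of evaluations per grid point. For $m\ge4$ the number of runs is $\mathcal O(N^{m-3}\log N)$, and the exponent is optimal (Theorem~\ref{thm:grid}).

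Second, we determine the complexity of covering the entire simplex of weights, with exact and with stochastic gradients (Theorem~\ref{thm:main} and Table~\ref{tab:rates}). As a consequence, if some unknown positive weighting of three losses satisfies a Polyak--\L ojasiewicz inequality with minimum zero, all three losses can be driven to zero almost as fast as gradient descent would with that weighting (Corollary~\ref{cor:pl}).

Third, we extend the method to hard constraints with uniformly independent gradients, where FL tracks a randomly moving constraint level (Theorem~\ref{thm:fl}), and to parameters that enter the loss smoothly, such as PDE coefficients (Theorem~\ref{thm:param}).

\begin{table}[h]
\centering
\caption{Oracle calls to reach $\eps$-stationarity for $m$ smooth nonconvex losses with exact gradients, omitting logarithmic factors. The two baselines are derived in Section~\ref{sec:prelim}.}
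\label{tab:rates}
\begin{tabular}{lccc}
\toprule
& $m=3$ (forward) & $m=4$ (inverse) & $m\ge3$\\
\midrule
One weighting (optimal \cite{carmon}) & $\eps^{-2}$ & $\eps^{-2}$ & $\eps^{-2}$\\
All weightings, independent restarts & $\eps^{-4}$ & $\eps^{-5}$ & $\eps^{-(m+1)}$\\
All weightings, warm starts & $\eps^{-3}$ & $\eps^{-4}$ & $\eps^{-m}$\\
All weightings, this paper (optimal) & $\eps^{-2}$ & $\eps^{-3}$ & $\eps^{-(m-1)}$\\
\bottomrule
\end{tabular}
\end{table}

Appendix~\ref{app:related} discusses earlier work and the origin of the tools we use. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries: Loss Weights in PINN Training}\label{sec:prelim}

Let $\theta\in\R^n$ collect the trainable parameters and let $\cL_1,\dots,\cL_m$ be the losses. For $w\in\R^m_{\ge0}$, write $\cL_w=\sum_iw_i\cL_i$. Only the ratios of the weights matter, so there are $d=m-1$ free parameters. We take $m\ge3$, since two losses are covered by repeating one. Unless stated otherwise, implied constants depend only on $m$, and $\|\cdot\|$ is the Euclidean or operator norm.

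\begin{assumption}[Smoothness]\label{as:smooth}
Each $\cL_i:\R^n\to[0,\infty)$ has an $L$-Lipschitz gradient, and $\cL_i(\theta_0)\le\Delta$ at a given initial point $\theta_0$. The numbers $L$ and $\Delta$ are known.
\end{assumption}

A point $\theta$ is \emph{$\eps$-stationary} for $w$ if $\|\nabla\cL_w(\theta)\|\le\eps$. We set
\[
\Lambda:=\sqrt{L\Delta}/\eps
\]
and assume $\Lambda\ge2$. A call to the \emph{exact oracle} returns the $m$ values and gradients at one point. A call to the \emph{stochastic oracle} returns no values, only fresh unbiased estimates of the $m$ gradients, each with variance at most a known $\sigma^2$. For one weighting, the optimal numbers of calls are $\Theta(\Lambda^2)$ and $\Theta((1+\sigma^2/\eps^2)\Lambda^2)$, respectively \cite{carmon,arjevani}.

\paragraph{Grid Search}
A \emph{grid search at resolution $N\ge2$} outputs an $\eps$-stationary point $\theta(w)$ for each $w$ in
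\[
G_N=\Big\{1,\,1+\tfrac1{2N},\,\dots,\,2\Big\}^d\times\{1\}.
\]
This grid covers a factor of two in each weight ratio. Other ranges are obtained by rescaling the losses.

\paragraph{Complete Sweep}
An \emph{$\eps$-sweep} is a map $w\mapsto\theta(w)$ such that
\[
\|\nabla\cL_w(\theta(w))\|\le\eps\qquad\text{for every }w\ge0\text{ with }\textstyle\sum_iw_i=1 .
\]
We will see that a sweep reduces to polylogarithmically many grid searches at resolution $N\asymp\Lambda$.

Restarting gradient descent at every grid point costs $\mathcal O(N^d\Lambda^2)$ calls. A better baseline visits neighboring grid points in turn and starts each run from the previous solution, or from $\theta_0$ if that is better. Each move can raise the weighted loss by order $\Delta/N$, and each gradient step lowers it by at least order $\eps^2/L$. The resulting bound is $\mathcal O(N^d+N^{d-1}\Lambda^2)$.

\section{Moving the Loss Weights Along a Martingale}

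\paragraph{The cost of changing the objective}
Consider a family $F(\theta,u)\ge0$ with parameter $u\in[-2,2]^d$. For loss weights we use
\begin{equation}\label{eq:family}
F(\theta,u)=\cL_{\omega(u)}(\theta),\qquad \omega_i(u)=\tfrac12b_i(3+u_i)\ \ (i\le d),\qquad\omega_m(u)=1,
\end{equation}
with scales $b_i\in(0,1]$. This family is affine in $u$.

A \emph{$\gamma$-descent routine} \textsc{Solve} maps $(\theta,u)$ to a point $\theta'$ with $F(\theta',u)\le F(\theta,u)$, using at most
\[
2+\big(F(\theta,u)-F(\theta',u)\big)/\gamma
\]
oracle calls. Gradient descent stopped at an $\eps$-stationary point is such a routine, with $\gamma\asymp\eps^2/L$. If $\theta_{t+1}=\textsc{Solve}(\theta_t,u_t)$, the total work is thus controlled by the total descent, and
\begin{equation}\label{eq:budget}
\sum_{t=0}^{T}\big[F(\theta_t,u_t)-F(\theta_{t+1},u_t)\big]
\le F(\theta_0,u_0)+\sum_{t=0}^{T-1}\big[F(\theta_{t+1},u_{t+1})-F(\theta_{t+1},u_t)\big].
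\end{equation}
The warm-start baseline bounds each term of the last sum by its absolute value. But if $F$ is affine in $u$ and $u_t$ is a martingale, each term has mean zero, whatever the optimizer has done so far. The entire path then has the expected descent budget of one training run.

\paragraph{The walk}
Let $Q=\{-2N,\dots,2N\}^d$, with boundary $\partial Q=\{x\in Q:\|x\|_\infty=2N\}$, and let $S=\{-N,\dots,N\}^d$. A site $x$ stands for the parameter $u=x/N$. When all $b_i=1$, the sites of $S$ correspond to the weights in $G_N$. The increments of our walk have independent coordinates, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Lemma~\ref{lem:hit} shows that a walk from $0$ visits any given site of $S$, within $2N^2$ steps and before reaching $\partial Q$, with probability at least
\begin{equation}\label{eq:p}
p:=\frac{42^{-d}N^{2-d}}{\sum_{t=0}^{2N^2}(1+t)^{-d/2}}.
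\end{equation}
Hence $S$ is covered by $\mathcal O(p^{-1}\log N)=\mathcal O(R_d(N))$ independent walks, where
\[
R_2(N):=\log^2N,\qquad R_d(N):=N^{d-2}\log N\quad(d\ge3).
\]

\begin{remark}[Why three losses]
A walk makes about $N^2$ steps before leaving $Q$, in every dimension. For $d=2$ this is also the number of sites, and one walk visits a fraction of order $1/\log N$ of them. For $d\ge3$ it misses all but a polynomially small fraction. The lower bounds below show that this difference is intrinsic to the optimization problem.
\end{remark}

\section{WalkSweep: An Optimizer for All Loss Weights}

Algorithm~\ref{alg:walk} trains until the current problem is solved, records the solution, and perturbs the parameter at random. The choice of the next parameter uses no information about the losses.

\begin{algorithm}[h]
\caption{WalkSweep}\label{alg:walk}
\begin{algorithmic}[1]
\Require Initial point $\theta_0$, resolution $N$, number of passes $R$, routine \textsc{Solve}
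\For{each of $R$ passes}
\State $\theta\gets\theta_0$, \ $x\gets0$
\For{$t=0,1,\dots,2N^2$}
\State $\theta\gets\textsc{Solve}(\theta,x/N)$
\State If $x\in S$, record $\theta$ as the solution for $x$. If $x\in\partial Q$, end the pass.
\State Add a fresh increment of the walk to $x$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

When loss values are available, a deterministic feedback law can replace the randomness. For $y\in S$, let $H_y(x)$ be the probability that the walk started at $x$ visits $y$ before $\partial Q$. These numbers do not depend on the losses and can be tabulated in advance. Algorithm~\ref{alg:feedback} prefers weights under which the current network has a small loss, and it is attracted by the weights that remain unsolved. For the family \eqref{eq:family}, the $m$ loss values at $\theta$ determine $F(\theta,\cdot)$, so the selection needs no further oracle calls.

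\begin{algorithm}[h]
\caption{WalkSweep, feedback variant}\label{alg:feedback}
\begin{algorithmic}[1]
\Require Initial point $\theta_0$, resolution $N$, routine \textsc{Solve}, gain $A=6m\Delta/p$
\State $\theta\gets\theta_0$, \ $U\gets S$
\While{$U\ne\emptyset$}
\State Let $g(x)=\min\{F(\theta,x/N),F(\theta_0,x/N)\}$ and $V(x)=g(x)-\frac{A}{|U|}\sum_{y\in U}H_y(x)$.
\State Choose $x\in U$ minimizing $V$, and $\bar\theta\in\{\theta,\theta_0\}$ attaining $g(x)$.
\State $\theta\gets\textsc{Solve}(\bar\theta,x/N)$. Record $\theta$ as the solution for $x$ and remove $x$ from $U$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

Our lower bounds apply to every randomized algorithm that succeeds with probability at least $2/3$ on all instances satisfying Assumption~\ref{as:smooth}, in all dimensions $n$. The points it outputs need not have been queried.

\begin{theorem}[Grid search]\label{thm:grid}
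Under Assumption~\ref{as:smooth}, with the exact oracle, Algorithm~\ref{alg:feedback} with the gradient routine of Lemma~\ref{lem:weights} performs a grid search at resolution $N$ in
\[
\mathcal O\big(N^d+\Lambda^2R_d(N)\big)
\]
calls. Conversely, there is $c=c(m)>0$ such that for $2\le N\le c\Lambda$, every algorithm needs $\Omega(\Lambda^2N^{d-2})$ calls.
\end{theorem}

\begin{theorem}[All weightings]\label{thm:main}
Fix $m\ge3$ and let Assumption~\ref{as:smooth} hold.
\begin{enumerate}
\item[(a)] With the exact oracle, a deterministic algorithm computes an $\eps$-sweep in $\mathcal O(\Lambda^{m-1}\log^{m+1}\Lambda)$ calls.
\item[(b)] With the stochastic oracle, a randomized algorithm computes an $\eps$-sweep with probability at least $2/3$ in $\mathcal O\big((1+\sigma^2/\eps^2)\Lambda^{m-1}\log^{m+2}\Lambda\big)$ calls.
\item[(c)] For $\Lambda\ge\Lambda_0(m)$, every algorithm needs $\Omega(\Lambda^{m-1})$ calls in setting (a) and $\Omega\big((1+\sigma^2/\eps^2)\Lambda^{m-1}\big)$ calls in setting (b).
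\end{enumerate}
\end{theorem}

One reason to tune weights is the hope that some weighting has a benign landscape. The next result exploits such a weighting without knowing it. The other weightings may have spurious local minima.

\begin{corollary}[One good weighting suffices]\label{cor:pl}
Let Assumption~\ref{as:smooth} hold, and let $\mu\in(0,L]$ and $\nu>0$ be given. Suppose that some unknown $w$ with $\sum_iw_i=1$ and $\min_iw_i\ge\nu$ satisfies $\|\nabla\cL_w\|^2\ge2\mu\cL_w$ on $\R^n$. For $0<\delta<\Delta$, a deterministic algorithm finds $\theta$ with $\max_i\cL_i(\theta)\le\delta$ in $\widetilde{\mathcal O}\big((L/\mu)^{(m-1)/2}\big)$ exact calls. The hidden factor is polylogarithmic in $L/\mu$, $1/\nu$ and $\Delta/\delta$.
\end{corollary}

For $m=3$ this is $\widetilde{\mathcal O}(L/\mu)$, the standard bound for gradient descent with $w$ known.

\paragraph{Hard constraints}
Now let $h:\R^n\to\R^d$, $d\ge2$, and consider
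\[
\min_\theta f(\theta)\quad\text{s.t.}\quad h(\theta)=\tau .
\]
The forward formulation of \cite{adamflip} has $f=\cL_{\rm phy}$, $h=(\cL_{\rm ic},\cL_{\rm bc})$ and $\tau=0$. A nonnegative loss has zero gradient wherever it vanishes, so the Jacobian $J_h$ can have full rank only at positive levels, and these levels must again be chosen. We solve the problem for a whole box of levels centered at $h(\theta_0)$. After an affine change of each constraint, the box is $[-1,1]^d$.

\begin{assumption}[Regular constraint levels]\label{as:rank}
The maps $\nabla f$ and $J_h$ are $L$-Lipschitz, and $h(\theta_0)=0$. On $\Omega=\{\theta:\|h(\theta)\|_\infty\le3\}$ we have $f\ge0$, $\|\nabla f\|\le G$ and $J_hJ_h^\top\succeq s^2I$, for known $L,G,s>0$.
\end{assumption}

As our routine we use the FL update of \cite{zhang,adamflip} with gain $1/\eta$ and set point $\tau$:
\begin{equation}\label{eq:fl}
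\theta^+=\theta-\eta\big(\nabla f+J_h^\top\lambda\big),\qquad
\lambda=-(J_hJ_h^\top)^{-1}\big(J_h\nabla f-\eta^{-1}(h-\tau)\big).
\end{equation}
Write $\lambda^\dagger=-(J_hJ_h^\top)^{-1}J_h\nabla f$, and let $r=\nabla f+J_h^\top\lambda^\dagger$ be the stationarity residual.

\begin{theorem}[All constraint levels]\label{thm:fl}
Under Assumption~\ref{as:rank} there are $\eta,\eps_0>0$, depending only on $L,G,s$, with the following property. For $\eps\le\eps_0$, with probability at least $2/3$, Algorithm~\ref{alg:walk} with the update \eqref{eq:fl} finds for every $\tau\in[-1,1]^d$ a point $\theta(\tau)$ with
\[
\|r(\theta(\tau))\|\le\eps,\qquad\|h(\theta(\tau))-\tau\|\le\eps .
\]
It uses $\mathcal O(\eps^{-2}\log^2(1/\eps))$ evaluations of $(\nabla f,h,J_h)$ if $d=2$, and $\mathcal O(\eps^{-d}\log(1/\eps))$ if $d\ge3$. The constants depend on $d,L,G,s$ and $f(\theta_0)$.
\end{theorem}

One point serves only a ball of levels of radius $\eps$, so any solution contains $\Omega(\eps^{-d})$ distinct points. The cost per necessary point is therefore polylogarithmic.

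\paragraph{Other parameters}
The argument does not need $F$ to be affine in $u$. A one-sided curvature bound is enough.

\begin{theorem}[Smooth families]\label{thm:param}
Let $d\ge2$ and let $F:\R^n\times[-2,2]^d\to[0,\infty)$ satisfy $F(\theta_0,0)\le\Delta$. Suppose that $\nabla_\theta F$ is $L$-Lipschitz in $\theta$ and $M$-Lipschitz in $u$ for the norm $\|u\|_\infty$, and that $F(\theta,u)-\frac B2\|u\|^2$ is concave in $u$ for some $B\ge0$. Put $N=\max\{2,\lceil M/\eps\rceil\}$. With probability at least $2/3$, Algorithm~\ref{alg:walk} with gradient descent finds an $\eps$-stationary point of $F(\cdot,u)$ for every $u\in[-1,1]^d$ in
\[
\mathcal O\Big(\big(N^2+L(\Delta+B)/\eps^2\big)R_d(N)\Big)
\]
evaluations of $\nabla_\theta F$. The constant depends only on $d$.
\end{theorem}

\begin{remark}[Discussion of the guarantees]
None of these results assumes convexity in $\theta$, a nonsingular Hessian, or a continuous branch of solutions. The map $w\mapsto\theta(w)$ may jump. Inequality \eqref{eq:budget} bounds the cost of all the jumps together, although a single one may cost as much as a full training run.
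\end{remark}

\section{Conclusion and Future Work}

For a fixed number $m\ge3$ of nonnegative losses with Lipschitz gradients, finding a stationary point for every weighting has first-order complexity $\widetilde\Theta(\eps^{-(m-1)})$. Three is thus the largest number of losses for which an exhaustive search has, up to logarithms, the worst-case cost of one run. Under a rank condition, FL gives the analogous result for the levels of two hard constraints.

It remains open whether any logarithmic overhead is necessary for three losses. It would also be useful to know the cost of sweeping constraint levels without the rank condition, since our proof relies on FL to absorb each change of level at second-order expected cost.

\appendix

\section{Related Works: Loss Weighting, Pareto Fronts, and Comparison with WalkSweep}\label{app:related}

Adaptive weighting for PINNs \cite{wang,hirsch} and constrained training \cite{adamflip} follow one trajectory of weights or multipliers. Rohrhofer et al.\ \cite{rohrhofer} study empirically the front obtained by varying the weights. Random loss weighting \cite{lin} redraws the weights independently at each step, so its mean update follows the average weighting. Loss-conditional training \cite{dosovitskiy} gives the weights to the network as an input. These works do not bound the cost of stationarity for every weighting.

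In nonconvex multiobjective optimization, Fliege, Vaz and Vicente \cite{fliege} show that one approximately Pareto critical point can be found in $\mathcal O(\eps^{-2})$ steps. Cust\'odio et al.\ \cite{custodio} analyze a derivative-free method that maintains a list of points, with a bound that scales as $\eps^{-2m}$ for reaching approximate criticality. The closest earlier work traces whole solution families under additional structure. Homotopy methods \cite{hillermeier} need nondegeneracy, Giesen, Jaggi and Laue \cite{giesen} treat convex parametric problems, and Bergou, Diouane and Kungurtsev \cite{bergou} bound the cost of Newton path following for strongly convex objectives. A different question, that of finding the best-conditioned weighting of a linear system, is studied in \cite{jambulapati}. We know of no earlier matching bounds for all weightings of nonconvex losses, and of no upper bound better than the warm-start estimate of Section~\ref{sec:prelim}.

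Several of our tools are classical. Lemma~\ref{lem:hit} is a standard estimate in the line of P\'olya and of Dvoretzky and Erd\H{o}s \cite{dvoretzky}, and we prove it only for completeness. Algorithm~\ref{alg:feedback} is a derandomization in the spirit of the method of conditional expectations, and its selection rule resembles the greedy construction of Leja points in potential theory. The proof of Theorem~\ref{thm:fl} uses Fletcher's merit function \cite{fletcher}. The gradient estimator is due to Nemirovski and Yudin \cite{ny}. The lower bounds use the hard function of Carmon et al.\ \cite{carmon} and Assouad's method. What is new here is the use of martingale schedules to cancel the cost of nonconvex continuation, and the complexity bounds that follow.

\section{Discussion on the Limitations}

The results are worst-case oracle bounds, and we report no experiments. On an easy instance, one run may be far cheaper than $\Lambda^2$ calls, while our sweep still processes $\Lambda^{m-1}$ weightings up to logarithms. We do not count storage or the arithmetic of Algorithm~\ref{alg:feedback}, and the constants grow quickly with $m$. Apart from Corollary~\ref{cor:pl}, the guarantee is stationarity. It does not bound the PDE error, and the point returned for $w$ may differ from the one that a fresh run would find. Global smoothness is the usual idealization in complexity theory, and networks generally satisfy it only on bounded sets. Finally, we do not claim that Adam or AdamFLIP is a descent routine in our sense.

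\section{Proofs}\label{app:proofs}

\subsection{The two schedules}

\begin{lemma}[Hitting probability]\label{lem:hit}
For each $y\in S$, the walk started at $0$ visits $y$ by time $2N^2$, and before reaching $\partial Q$, with probability at least the number $p$ in \eqref{eq:p}.
\end{lemma}

\begin{proof}
One coordinate of the walk has law $q_t(j)=4^{-t}\binom{2t}{t+j}$ at time $t$. This is nonincreasing in $|j|$ and satisfies
\[
\frac1{2\sqrt t}\le q_t(0)\le\frac1{\sqrt{1+t}}\quad(t\ge1),\qquad
\frac{q_t(j+1)}{q_t(j)}=\frac{t-j}{t+j+1}\quad(0\le j\le t).
\]
Let $N^2\le t\le2N^2$. Multiplying these ratios gives
\[
\frac{q_t(N)}{q_t(0)}\ge\exp\Big(-\frac{N^2}{t-N+1}\Big)\ge e^{-2},\qquad
\frac{q_t(3N)}{q_t(N)}\le\exp\Big(-\frac{8N^2}{t+3N}\Big)\le\frac14 .
\]
By the reflection principle, for $|j|\le N$ the probability that the coordinate is at $j$ at time $t$ and has not touched $\pm2N$ is at least
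\[
q_t(j)-q_t(4N-j)-q_t(4N+j)\ge q_t(N)-2q_t(3N)\ge\tfrac12q_t(N)\ge\frac1{42N}.
\]
The coordinates are independent. Hence the expected number of visits to $y$ by time $2N^2$ and before $\partial Q$ is at least $N^2(42N)^{-d}$. By the strong Markov property, the same expectation is at most the probability of a visit times $\sum_{t=0}^{2N^2}q_t(0)^d$. The claim follows.
\end{proof}

\begin{lemma}[Random schedule]\label{lem:random}
Let \textsc{Solve} be a $\gamma$-descent routine. Suppose that, for the points $\theta$ that Algorithm~\ref{alg:walk} can reach, $F(\theta,u)-\frac B2\|u\|^2$ is concave in $u$, and that $F\ge0$ at all inputs and outputs of \textsc{Solve}. Then one pass makes at most
\[
4N^2+2+\big(F(\theta_0,0)+Bd/2\big)/\gamma
\]
calls in expectation. With $R=\lceil p^{-1}\log(|S|/\beta)\rceil$ passes, every site of $S$ is visited with probability at least $1-\beta$.
\end{lemma}

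\begin{proof}
The increment $u_{t+1}-u_t$ is drawn independently of the past, which includes $\theta_{t+1}$. It has mean zero and second moment $d/(2N^2)$. By Jensen's inequality, while the pass continues,
\[
\E\big[F(\theta_{t+1},u_{t+1})-F(\theta_{t+1},u_t)\mid\text{past}\big]\le\frac{Bd}{4N^2}.
\]
Since $F\ge0$ and \textsc{Solve} does not increase $F$, induction shows that all these values are integrable. There are at most $2N^2$ moves between calls to \textsc{Solve}. By \eqref{eq:budget}, the expected total descent is at most $F(\theta_0,0)+Bd/2$, which gives the first claim. By Lemma~\ref{lem:hit}, some site is missed by all passes with probability at most $|S|e^{-pR}\le\beta$.
\end{proof}

\begin{lemma}[Feedback schedule]\label{lem:feedback}
For the family \eqref{eq:family} under Assumption~\ref{as:smooth}, the total descent of all calls to \textsc{Solve} in Algorithm~\ref{alg:feedback} is at most $A(2+\log|S|)$.
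\end{lemma}

\begin{proof}
On $[-2,2]^d$ the weights $\omega_i(u)$ are positive and sum to at most $3m$. Thus $g$ is concave and $0\le g\le3m\Delta$.

We first show that at every stage
\begin{equation}\label{eq:minprinciple}
-A\le\min_UV=\min_QV<0 .
\end{equation}
The lower bound holds because $H_y\le1$. Each $H_y$ is harmonic for the walk outside $\{y\}\cup\partial Q$, and $g$ is concave. So $V$, evaluated along the walk, is a bounded supermartingale until the walk reaches $U\cup\partial Q$, which happens almost surely. On $\partial Q$ we have $V=g\ge0$. Optional stopping gives $V(x)\ge\min\{\min_UV,0\}$ for all $x\in Q$. On the other hand, Lemma~\ref{lem:hit} gives $V(0)\le3m\Delta-Ap<0$. These two facts imply \eqref{eq:minprinciple}.

Consider a stage with $|U|=k\ge2$ that selects $x$ and achieves descent $D$. Primes denote the quantities at the next stage. Then $g'(x)\le g(x)-D$, and $H_x(x)=1$. Therefore
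\[
\min_QV'\le V'(x)\le g(x)-D-\frac Ak\sum_{y\in U\setminus\{x\}}H_y(x)=\min_QV-D+\frac Ak .
\]
Summing over $k=|S|,\dots,2$ and using \eqref{eq:minprinciple} bounds the descent of these stages by $A+A\log|S|$. The descent of the last stage is at most $3m\Delta\le A$.
\end{proof}

\subsection{Descent routines}

\begin{lemma}[Gradient descent]\label{lem:gd}
Let $F(\cdot,u)\ge0$ have an $L'$-Lipschitz gradient, and suppose that each call returns $\hat g$ with $\|\hat g-\nabla_\theta F\|\le\eps/8$. Repeat $\theta\gets\theta-\hat g/L'$ until $\|\hat g\|\le3\eps/8$. Then every call except the last is followed by a decrease of at least $\eps^2/(50L')$, and the final point satisfies $\|\nabla_\theta F\|\le\eps/2$.
\end{lemma}

\begin{proof}
If $\|\hat g\|>3\eps/8$, the error is at most $\|\hat g\|/3$. By smoothness, the step lowers $F$ by at least $(\frac23-\frac12)\|\hat g\|^2/L'\ge\eps^2/(50L')$. The last claim is the triangle inequality.
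\end{proof}

To pass from a grid to all weights, we also need to control the individual gradients. Put
\[
\Gamma(\theta,u)=\Big(\sum_i\omega_i(u)\|\nabla\cL_i(\theta)\|^2\Big)^{1/2}.
\]

\begin{lemma}[Routine for loss weights]\label{lem:weights}
Let Assumption~\ref{as:smooth} hold, and suppose that each call returns every $\nabla\cL_i$ with error at most $\eps/(24m)$. The family \eqref{eq:family} has a $\gamma$-descent routine with $\gamma=\eps^2/(150mL)$ whose output is the last point it queries and satisfies
\[
\|\nabla_\theta F\|\le\eps/2,\qquad\Gamma\le5\sqrt{mL\Delta}.
\]
\end{lemma}

\begin{proof}
Run the method of Lemma~\ref{lem:gd} with $L'=3mL$, reaching a point $\theta''$. The last call gives an estimate $\hat\Gamma$ of $\Gamma(\theta'',u)$ with error at most $\eps\le\sqrt{mL\Delta}$. If $\hat\Gamma\le4\sqrt{mL\Delta}$, return $\theta''$.

Otherwise $\Gamma(\theta'',u)>3\sqrt{mL\Delta}$. A nonnegative function with an $L$-Lipschitz gradient satisfies $\|\nabla\cL_i\|^2\le2L\cL_i$, so $\Gamma^2\le2LF$. Hence $F(\theta'',u)>3m\Delta\ge F(\theta_0,u)$. In this case run the method again from $\theta_0$ and return its output $\theta'$. Then $\Gamma(\theta',u)^2\le2LF(\theta_0,u)\le6mL\Delta$, and the descents of the two runs sum to at most $F(\theta,u)-F(\theta',u)$.
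\end{proof}

\subsection{Upper bounds for loss weights}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:grid}]
Take all $b_i=1$ in \eqref{eq:family}. One call provides the loss values at $\theta_0$. By Lemmas~\ref{lem:feedback} and~\ref{lem:weights}, the remaining calls number at most
\[
2|S|+A(2+\log|S|)/\gamma=\mathcal O\big(N^d+\Lambda^2p^{-1}\log N\big)=\mathcal O\big(N^d+\Lambda^2R_d(N)\big).
\]
The same bound holds for any scales $b_i\in(0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $N=\lceil10m\Lambda\rceil$, and let $b_{\min}$ be the largest power of two not exceeding $N^{-2}$. A \emph{patch} is a family \eqref{eq:family} in which any one loss plays the role of $\cL_m$ and each $b_i$ is a power of two in $[b_{\min},1/2]$. There are $P=\mathcal O(\log^d\Lambda)$ patches. Run Algorithm~\ref{alg:feedback} on each. The total number of calls is $\mathcal O(P\Lambda^2R_d(N))=\mathcal O(\Lambda^{m-1}\log^{m+1}\Lambda)$.

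Let $w$ be in the simplex. Relabel so that $w_m$ is its largest entry, and put $v=w/w_m$. For each $i\le d$ we choose a scale $b_i$ and a grid value $\omega_i\in[b_i,2b_i]$. If $v_i\ge b_{\min}$, take $b_i$ with $v_i\in[b_i,2b_i]$ and the grid value nearest to $v_i$, so that $|v_i-\omega_i|\le b_i/(4N)$. If $v_i<b_{\min}$, take $\omega_i=b_i=b_{\min}$. In both cases $(v_i-\omega_i)^2/\omega_i\le N^{-2}$.

Let $\theta(w)$ be the point recorded for this patch and site. By Cauchy--Schwarz and Lemma~\ref{lem:weights}, at this point
\[
\|\nabla\cL_w\|\le\|\nabla\cL_v\|\le\|\nabla\cL_\omega\|+\Gamma\Big(\sum_i\frac{(v_i-\omega_i)^2}{\omega_i}\Big)^{1/2}
\le\frac\eps2+\frac{5m\sqrt{L\Delta}}{N}\le\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose first that all gradient estimates have error at most $\eps'=\eps/(24m)$. Run Algorithm~\ref{alg:walk} on each patch, with the routine of Lemma~\ref{lem:weights} and $\beta=1/(10P)$. By Lemma~\ref{lem:random} with $B=0$, all sites of all patches are visited with probability at least $9/10$, and the expected number of estimates is at most some $T_0=\mathcal O(\Lambda^{m-1}\log^{m+1}\Lambda)$. Stop after $10T_0$ estimates. By Markov's inequality, this interrupts the algorithm with probability at most $1/10$. If neither failure occurs, the argument of part (a) gives an $\eps$-sweep.

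We construct the estimates as in \cite{ny}. By Chebyshev's inequality, an average of $\mathcal O(1+\sigma^2/\eps^2)$ samples is within $\eps'/3$ of $\nabla\cL_i$ with probability at least $3/4$. Form $\mathcal O(\log T_0)$ independent averages, and select one that is within $2\eps'/3$ of more than half of them, or any one if none is. By Hoeffding's inequality, all $m$ selected vectors have error at most $\eps'$, except with probability $1/(100T_0)$.

Finally, couple this algorithm with an ideal one in which every inaccurate estimate is replaced by the true gradient. The first paragraph applies to the ideal algorithm, because its walk increments are still independent of the past. The two algorithms differ with probability at most $1/10$. The success probability is thus at least $7/10$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pl}]
Guess powers of two $a_i\in[\nu,1]$ with $w_i\le a_i<2w_i$. There are $\mathcal O(\log^m(2/\nu))$ guesses. The losses $\tilde\cL_i=a_i\cL_i$ have $L$-Lipschitz gradients. For the correct guess, $\cL_w$ is a combination of them with coefficients in $(\frac12,1]$.

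Let $D=\max_i\tilde\cL_i$ at the current point, and stop if $D=0$. Otherwise apply Theorem~\ref{thm:main}(a) to the $\tilde\cL_i$ from this point, with $\Delta=D$ and $\eps^2=\mu D/(4m^2)$, so that $\Lambda=2m\sqrt{L/\mu}$. Move to the recorded point with the smallest value of $\max_i\tilde\cL_i$.

For the correct guess, some recorded point has $\|\nabla\cL_w\|\le m\eps$. There $\cL_w\le D/8$ and $\max_i\tilde\cL_i\le D/4$. After $\lceil\log_4(\Delta/(\nu\delta))\rceil$ rounds we have $\max_i\cL_i\le\delta$. Run this many rounds for every guess and return the final point with the smallest $\max_i\cL_i$.
\end{proof}

\subsection{Lower bounds}

Rescaling $\theta$ and the losses preserves $\Lambda$ and $\sigma/\eps$. It is therefore enough to construct instances in which $L$ and $\Delta$ are constants depending on $m$, so that $\Lambda\asymp1/\eps$. Both constructions start from $\theta_0=0$ and use a variable $x\in\R^d$ with
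\[
\cL_i=\tfrac12(x_i-1)^2\quad(i\le d),\qquad\cL_m=\tfrac12\|x\|^2+1+\Psi .
\]
For $w\in G_N$, put $z^w_i=w_i/(1+w_i)$. Then
\begin{equation}\label{eq:base}
\nabla_x\cL_w=\operatorname{diag}(1+w_1,\dots,1+w_d)(x-z^w)+\nabla_x\Psi,
\end{equation}
and the diagonal entries lie in $[2,3]$. The points $z^w$ are $1/(18N)$-separated. So the open balls $B_w$ with centers $z^w$ and radius $\rho=1/(36N)$ are disjoint.

We use the following result of Carmon, Duchi, Hinder and Sidford \cite[Section~5, Lemmas~5 and~6]{carmon}. The bound on $|\phi|$ is immediate from their definition, in which $\phi$ is a sum of at most $2T$ uniformly bounded terms.

\begin{lemma}[\cite{carmon}]\label{lem:cdhs}
There is an absolute constant $\ell$ such that for every integer $T\ge1$ there is a random smooth function $\phi$ on some $\R^k$ with the following properties. It satisfies $|\phi|\le\ell T$, and $\nabla\phi$ is $\ell$-Lipschitz. For every randomized algorithm that queries values and derivatives of $\phi$, with probability at least $1/2$ each of the first $T$ query points $y$ satisfies $\|\nabla\phi(y)+y/5\|>1/2$.
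\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:grid}]
Let $T=\lfloor c_0\rho^2/\eps^2\rfloor$ for a small constant $c_0\le1/4$. If $c$ is small enough, $N\le c\Lambda$ ensures $T\ge1$, and hence $\eps\le\rho/2$. Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on the ball of radius $1/2$ and is supported in the open unit ball. Take independent copies $\phi_w$ of the function in Lemma~\ref{lem:cdhs}. With $\theta=(x,y)$, set
\[
\Psi(x,y)=\frac{\|y\|^2}{10}+\sum_{w\in G_N}\chi\Big(\frac{x-z^w}{\rho}\Big)\psi_w(y),\qquad\psi_w(y)=4\eps^2\phi_w\Big(\frac y{2\eps}\Big).
\]
Boundedness and smoothness give $\|\nabla\phi_w\|\le2\ell\sqrt T$. Thus $|\psi_w|\le4c_0\ell\rho^2$, $\|\nabla\psi_w\|\le4\sqrt{c_0}\,\ell\rho$, and $\nabla\psi_w$ is $\ell$-Lipschitz. Since the supports are disjoint, $\nabla\Psi$ is $\mathcal O(1)$-Lipschitz. For small $c_0$ we also have $|\psi_w|\le1$ and $\|\nabla_x\Psi\|\le\rho/2$. In particular, Assumption~\ref{as:smooth} holds with $L,\Delta=\mathcal O(1)$.

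Suppose that $(x,y)$ is $\eps$-stationary for $w$. By \eqref{eq:base}, $\|x-z^w\|\le\rho/2$, so the cutoff equals $1$ at $x$. The $y$-component of the gradient then shows that $y'=y/(2\eps)$ satisfies $\|\nabla\phi_w(y')+y'/5\|\le1/2$.

A query depends on $\phi_w$ only if $x\in B_w$. If an algorithm makes at most $|G_N|T/10$ queries, then for some $w$ it makes at most $T/10$ queries in $B_w$ in expectation. It therefore makes $T$ or more with probability at most $1/10$. Regard it as an algorithm for $\phi_w$ that samples the other functions itself and ends by querying its output $y'$. By Lemma~\ref{lem:cdhs}, the probability that it succeeds with fewer than $T$ queries in $B_w$ is at most $1/2$. Its success probability is thus at most $3/5<2/3$. Finally, $|G_N|T=\Omega(N^{d-2}\Lambda^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The entries of $w\in G_N$ sum to at most $2m$, so an $\eps$-sweep gives a grid search with accuracy $\bar\eps=2m\eps$ at every resolution. Theorem~\ref{thm:grid} with $N\asymp\Lambda$ gives the bound $\Omega(\Lambda^{m-1})$. It also applies in setting (b), since exact gradients form an admissible stochastic oracle. It remains to prove the bound $\Omega(\Lambda^{m-1}\sigma^2/\eps^2)$ for $\sigma>0$.

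Let $\theta=x$. Fix a smooth function $\varphi$ supported in the open unit ball, with $|\varphi|,\|\nabla\varphi\|,\|\nabla^2\varphi\|\le1$ and $a:=\|\nabla\varphi(0)\|>0$. Choose $N\asymp1/\eps$ so that $a\rho>5\bar\eps$. For independent uniform bits $s_w\in\{0,1\}$, set
\[
\Psi(x)=\rho^2\sum_{w\in G_N}s_w\,\varphi\big((x-z^w)/\rho\big).
\]
The Hessian of $\cL_w$ lies between $I$ and $4I$, and $\|\nabla\cL_w(z^w)\|=s_wa\rho$. If $s_w=0$, every $\bar\eps$-stationary point is within $\bar\eps$ of $z^w$. If $s_w=1$, every such point is at distance at least $(a\rho-\bar\eps)/4>\bar\eps$ from $z^w$. A successful output therefore determines every bit.

Let the oracle add Gaussian noise with covariance $(\sigma^2/d)I$ to $\nabla\cL_m$. Consider an algorithm that makes at most $T$ queries. For some $w$, the expected number of queries in $B_w$ is at most $T/|G_N|$, and so at most $2T/|G_N|$ given $s_w=0$. Compare the joint law of the other bits, the algorithm's random seed and the oracle answers given $s_w=0$ with the same law given $s_w=1$. A query in $B_w$ contributes at most $d\rho^2/(2\sigma^2)$ to their Kullback--Leibler divergence, and other queries contribute nothing. By the chain rule, the divergence is at most $d\rho^2T/(\sigma^2|G_N|)$.

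Guessing $s_w$ with probability $2/3$ requires total variation distance at least $1/3$. By Pinsker's inequality, the divergence is then at least $2/9$. Hence $T=\Omega(|G_N|\sigma^2/\rho^2)=\Omega(\Lambda^{m-1}\sigma^2/\eps^2)$.
\end{proof}

\subsection{Constraint levels and smooth families}

\begin{proof}[Proof of Theorem~\ref{thm:fl}]
Put
\[
C=\frac L2\Big(\frac Gs+2\Big),\qquad\varrho=1+\frac C{s^2},\qquad
\eta=\min\Big\{\frac1{2C},\frac1{G\sqrt{\varrho L}}\Big\},\qquad\eps_0=\frac1{2\varrho}.
\]
For $\theta\in\Omega$ and $\tau\in[-2,2]^d$, write $e=h(\theta)-\tau$ and define
\[
F(\theta,\tau)=f(\theta)+\lambda^\dagger(\theta)^\top e+\varrho\|e\|^2+G/s .
\]
This function is quadratic in $\tau$, with Hessian $2\varrho I$. Call $(\theta,\tau)$ \emph{admissible} if $\|e\|\le1/\varrho$. Admissibility implies $\theta\in\Omega$, and then $F\ge0$ because $\|\lambda^\dagger\|\le G/s$.

From an admissible pair, the update \eqref{eq:fl} takes the step
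\[
\zeta=-\eta r-J_h^\top(J_hJ_h^\top)^{-1}e .
\]
Since $r$ is the orthogonal projection of $\nabla f$ onto the kernel of $J_h$,
\[
J_h\zeta=-e,\qquad\nabla f^\top\zeta=-\eta\|r\|^2+\lambda^{\dagger\top}e,\qquad\|\zeta\|^2\le\eta^2\|r\|^2+\|e\|^2/s^2 .
\]
Using $\|r\|\le G$ and $\varrho\ge L/s^2$, the new violation satisfies
\[
\|e^+\|\le\frac L2\|\zeta\|^2\le\frac L2\Big(\eta^2G^2+\frac1{\varrho^2s^2}\Big)\le\frac1\varrho .
\]
So the new pair is admissible, and $\lambda^\dagger(\theta^+)^\top e^++\varrho\|e^+\|^2\le(G/s+1)\|e^+\|$. Together with the smoothness of $f$, this yields
\[
F(\theta^+,\tau)-F(\theta,\tau)\le-\eta\|r\|^2-\varrho\|e\|^2+C\|\zeta\|^2\le-\frac\eta2\|r\|^2-\|e\|^2 .
\]

Let \textsc{Solve} repeat \eqref{eq:fl} until $\|r\|\le\eps$ and $\|e\|\le\eps/2$. On admissible inputs, this is a $\gamma$-descent routine with $\gamma=\eps^2\min\{\eta/2,1/4\}$. Take $N=\lceil2\sqrt d/\eps\rceil$, with $\tau=x/N$ in Algorithm~\ref{alg:walk}. Each pass starts with $e=0$, and each move changes $\tau$ by at most $\eps/2$ in norm. Thus every input of \textsc{Solve} has $\|e\|\le\eps$ and is admissible.

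Apply Lemma~\ref{lem:random} with $B=2\varrho$ and $\beta=1/10$. Each pass costs $\mathcal O(\eps^{-2})$ calls in expectation, and there are $\mathcal O(R_d(N))$ passes. Stop at ten times the bound on the expected total cost. By Markov's inequality, all sites are solved with probability at least $4/5$. Every $\tau\in[-1,1]^d$ is within $\eps/4$ of some $x/N$ with $x\in S$, and the point recorded for $x$ satisfies both required inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
Use the routine of Lemma~\ref{lem:gd} with $L'=L$, and apply Lemma~\ref{lem:random} with $\beta=1/10$. Stop at ten times the bound on the expected total cost. With probability at least $4/5$, all sites are solved within the stated number of calls. Every $u\in[-1,1]^d$ is within $1/(2N)$, in the maximum norm, of some $x/N$ with $x\in S$. At the point recorded for $x$,
\[
\|\nabla_\theta F(\theta,u)\|\le\frac\eps2+\frac M{2N}\le\eps.\qedhere
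\]
\end{proof}

\end{document}
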